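\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Perfect simulation of pooled load balancing networks\\ at a cost bounded independently of the load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Markovian load balancing networks of $c$ unit-rate exponential servers with Poisson arrivals of intensity $1\le\lambda<c$. For fixed $c$, such a network needs at least of order $(1-\lambda/c)^{-2}$ events to approach equilibrium. We show that perfect simulation need not pay this price. Call the network pooled if each task joins a queue no longer than either a uniformly chosen queue or a random neighbor of it, in a strongly connected graph whose arcs have probability at least $\kappa$. The policy is otherwise arbitrary, and may be asymmetric and steal work at service completions. We sample the invariant law exactly, in an expected number of real-arithmetic operations and policy calls bounded in terms of $c$ and $\kappa$ alone. For monotone routing without work stealing, the bound is polynomial in $c/\kappa$, of large degree. This covers shortest-queue and power-of-$d$ routing on every connected graph. The algorithm couples from the past, but jumps over the long excursions of the total number of tasks and recovers the state at their ends. If the policy is used as a black box, then the first bound fails without pooling and the second fails without monotonicity.
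\end{abstract}

\section{Introduction}

This paper shows that the invariant laws of a wide class of load balancing networks can be sampled exactly, at a cost which stays bounded as the load tends to one.

We work in the framework of Graham~\cite{Graham}. There are $c\ge2$ single-server queues with infinite buffers and exponential services of rate $1$. Tasks arrive in a Poisson stream of intensity $\lambda$, and the load is $\rho\triangleq\lambda/c<1$. Each task is sent to a queue no longer than a uniformly chosen one, and a server which completes a service may take a task from a queue at least as long as its own. The invariant law $\pi$ is in general unknown. Graham gave perfect simulation algorithms for it, using the network with uniform routing as a dominating process. The one which has finite mean duration and allows asymmetric policies waits for this process to be empty, an event of stationary probability $(1-\rho)^c$.

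Heavy traffic is both the regime of main interest and the hardest one to simulate~\cite{Whitt,Asmussen}. The network needs at least of order $(1-\rho)^{-2}$ events to forget an empty initial state, see Remark~\ref{rem-relax}. No choice of coupling or dominating process can overcome this as long as the chain is run event by event.

We shall overcome it for \emph{pooled} networks, in which the queue joined is also no longer than a second queue, drawn along a strongly connected graph. Theorem~\ref{thm-main} gives a perfect simulation algorithm whose expected cost is bounded uniformly over $1\le\lambda<c$, for every such policy. For monotone policies without work stealing, the bound is polynomial in $c$ and in the inverse of the least arc probability. Thus shortest-queue routing on any connected graph can be sampled exactly in polynomial time at all these loads, although its mixing time is unbounded. This is a complexity result. We have favored short proofs, and our constants are far too large for direct implementation.

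The idea is as follows. While no queue is empty, the total number of tasks is a simple random walk, whatever the policy. Almost all the time is spent in long excursions of this walk. During these, pooling keeps the queue lengths close together, and the state is determined by its total and by the last few events. We therefore skip the excursions and reconstruct the state at their ends. There are two main difficulties. Exactness requires a proof that nothing exceptional happened in an infinite past which is not simulated. The polynomial bound requires that copies of the network with the same total, which are not ordered, merge quickly under common noise on an arbitrary graph.

Coupling From The Past (CFTP) is due to Propp and Wilson~\cite{PW}; see~\cite{KM} for its dominated form. It has been developed for multi-server queues in~\cite{CK,BDP}, by algorithms which generate all events after their starting time. For the single-server queue with general input, the sampler of Blanchet and Wallwater~\cite{BW} has a heavy-traffic running time which can be brought close to the relaxation time. Anselmi and Gaujal~\cite{AG} prove polynomial coupling times for finite-buffer Jackson networks under a hyper-stability condition. Events which leave a bounding chain unchanged are skipped in~\cite{PBG}. Rutten and Mukherjee~\cite{RM} use monotonicity to bound the convergence rate of power-of-$d$ routing on graphs at fixed load. We know of no earlier exact sampler for shortest-queue routing on general graphs with a cost bounded in heavy traffic.

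Several of our ingredients are classic. The collapse towards the diagonal goes back to Foschini and Salz~\cite{FS}. We use the Lyapunov function of Eryilmaz and Srikant~\cite{ES}, pathwise, under burstiness constraints in the sense of Cruz~\cite{Cruz}. Advancing a walk by exit times of growing intervals is the principle of the walk on spheres~\cite{Muller}, and of logarithmic reduction for chains with finitely many phases~\cite{LR}. Deciding a rare event exactly by a change of measure comes from~\cite{EG,BS}. Our merging estimates are close in spirit to the result of M\"unch and Salez~\cite{MS} that non-expansive couplings give mixing times polynomial in the diameter. Here, however, the merging must occur under one prescribed coupling, and we use a different argument.

Section~\ref{sec-def} defines the networks and states the main theorem. Section~\ref{sec-reg} proves a pathwise contraction. Section~\ref{sec-past} explains how to generate only the useful parts of the past. Section~\ref{sec-algo} gives the algorithm and proves it exact, and Section~\ref{sec-cost} bounds its duration. Section~\ref{sec-lower} proves two lower bounds concerning the assumptions.

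\section{Pooled load balancing networks}\label{sec-def}

\subsection{General definitions}

States are vectors $x=(x^i)_{1\le i\le c}$ in $\N_0^c$, ordered coordinate-wise. Let $(e_i)$ be the canonical basis, $\one\triangleq\sum_i e_i$, and $\acute x$ the non-decreasing rearrangement of $x$. Let
\[
|x|\triangleq\sum_i x^i\,,\qquad \bar x\triangleq|x|/c\,,\qquad \|x\|\triangleq\Bigl(\sum_i(x^i-\bar x)^2\Bigr)^{1/2}.
\]
We call $|x|$ the \emph{total} and $\|x\|$ the \emph{spread} of $x$.

We describe the network through its chain embedded at arrivals and potential service completions, which has the same invariant law. An event is a \emph{letter} $\theta=(\tau,u)$. Its \emph{type} $\tau$ is either $(+,j,k)$ for an arrival or $(-,j)$ for a potential service, with $1\le j,k\le c$, and $u\in[0,1]$ carries the random choices of the policy. There are at most $2c^2$ types. Arrivals have sign $+1$ and services have sign $-1$.

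\begin{definition}[Pooled network]\label{def-pool}
Let $0<\kappa\le1$, and let $p$ be a stochastic matrix on $\{1,\dots,c\}$ such that the arcs $(j,k)$ with $p(j,k)\ge\kappa$ form a strongly connected graph. A \emph{$\kappa$-pooled network} is a chain $X_n=\phi(X_{n-1},\theta_n)$ with the following properties.
\begin{enumerate}
\item The letters are i.i.d., $u$ is uniform and independent of $\tau$, and the types have probabilities
\begin{equation}\label{eq-q}
q_{(+,j,k)}=a\,p(j,k)/c\,,\qquad q_{(-,j)}=(1-a)/c\,,
\end{equation}
where $a=\rho/(1+\rho)$.
\item If $\theta$ has type $(+,j,k)$, then $\phi(x,\theta)=x+e_i$ for some $i$ with $x^i\le\min(x^j,x^k)$.
\item If $\theta$ has type $(-,j)$ and $x^j\ge1$, then $\phi(x,\theta)=x-e_i$ for some $i$ with $x^i\ge x^j$. If $x^j=0$, then $\phi(x,\theta)=x$ and the letter is said to be \emph{wasted}.
\end{enumerate}
The network is \emph{monotone} if $i=j$ always holds in Rule~3, and if $x\le y$ implies $\phi(x,\theta)\le\phi(y,\theta)$ for every letter $\theta$.
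\end{definition}

If the connectivity requirement is dropped and $p$ is the identity, this is the class of~\cite[Def.~1]{Graham}, which contains all pooled networks. By~\cite[Thm~3]{Graham}, if $\lambda<c$ then there is a unique invariant law $\pi$. Moreover the total under $\pi$ is stochastically dominated by its counterpart for uniform routing, and hence has finite mean.

We assume throughout that $1\le\lambda<c$. Smaller values are a very light traffic regime, in which the dominating process of~\cite{Graham} is empty with probability at least $1/4$.

\subsection{Examples}

Take a strongly connected directed graph on the queues. Each task draws a uniform queue $j$, inspects it together with $d-1\ge1$ uniformly chosen out-neighbors, or with all of them, and joins a shortest inspected queue; see~\cite{Turner}. Ties are broken by a priority order, fixed or random, which does not depend on the state. Taking for $k$ a uniformly chosen inspected neighbor shows that the network is $1/c$-pooled. It is monotone: if $x\le y$ and the task joins queue $i$ in state $x$, then either $x^i<y^i$ or it also joins $i$ in state $y$. The complete graph gives Join the Shortest Queue (JSQ) and the power of $d$ choices.

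These networks remain pooled if any work stealing allowed by Rule~3 is added, or if the task is diverted to a still shorter queue by a rule depending arbitrarily on the state. In particular, we do not assume that decisions are invariant under $x\mapsto x+\one$. Uniform routing is not pooled. An idle-queue-first policy is pooled if it falls back on two choices, but not if it falls back on uniform routing.

\subsection{Main result}

The algorithm knows $c$, $\lambda$, $\kappa$ and $p$, and uses $\phi$ as a black box. We measure cost in the usual model for random variate generation~\cite{Devroye}. A call to $\phi$, a uniform draw, and an operation on real numbers (arithmetic, comparison, integer part, $\exp$, $\log$) each cost one unit. This disregards the length of the numbers, and the output itself has of order $\log(1/(1-\rho))$ digits per queue.

\begin{theorem}\label{thm-main}
There is an absolute constant $C$ with the following property. For every $\kappa$-pooled network of $c$ queues and every $1\le\lambda<c$, Algorithm~\ref{algo} below terminates a.s.\ and outputs a perfect draw from $\pi$. Its expected cost is at most
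\begin{enumerate}
\item $\exp\bigl((c/\kappa)^C\bigr)$ for its general version;
\item $(c/\kappa)^C$ for its monotone version, which applies when the network is monotone.
\end{enumerate}
\end{theorem}

The monotone version uses $\phi$ as defined. The general version selects the server by rank, as in the coupling of~\cite{Graham}: a letter of type $(-,j)$ is applied to the $j$-th shortest queue, with ties ordered by index. This does not change the transition kernel, and we still write $\phi$ for the update function. A letter of type $(-,c)$ then removes a task from a longest queue, unless the network is empty. Statements which do not mention a version hold for both.

\begin{remark}\label{rem-relax}
Rules~2 and~3 show that $\sum_i(X^i_n)^2$ has drift at most $1+2(2a-1)\bar X_n\le1$. Thus $\E|X_n|^2\le cn$ if $X_0=0$. Comparison with a single queue served at rate $c$ gives $\pi(|x|\ge k)\ge\rho^k$. The total variation distance to $\pi$ after $n$ events is therefore at least $\rho^k-cn/k^2$ for every $k\ge1$, and mixing takes at least of order $(1-\rho)^{-2}/c$ events.
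\end{remark}

\section{Regular words and contraction}\label{sec-reg}

A \emph{word} $w$ is a finite sequence of letters. Its length is $\#w$, the sum of its signs is $s(w)$, and $\phi(x,w)$ is the state obtained by applying its letters in order to $x$. A \emph{factor} of $w$ is a string of consecutive letters.

Let $\bP_-$ be the law of the letters, and $\bP_+$ the law obtained by replacing $a$ with $1-a$ in~\eqref{eq-q}. We use the same symbols for i.i.d.\ sequences. On words of a given length,
\begin{equation}\label{eq-dual}
\bP_-(\mathrm dw)=\rho^{s(w)}\,\bP_+(\mathrm dw)\,.
\end{equation}
Since $\lambda\ge1$, each sign has probability at least $1/(2c)$ under both laws. Set
\[
\delta\triangleq\frac{\kappa}{32c^4}\le2^{-9}\,,\qquad L\triangleq\text{the least power of $2$ not less than }\delta^{-60}\,,\qquad \eps(r)\triangleq\exp(-r^{1/10})\,.
\]
For $r\ge L$ we have
\begin{equation}\label{eq-large}
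10\delta^{-2}r^{1/8}\le r^{1/6}\le\delta r/8\,,\qquad 8c^2r^2\exp(-\delta r^{1/8})\le\eps(r)\,.
\end{equation}

\begin{definition}
Let $b\ge1$. A word is \emph{$b$-regular} if, for the type probabilities $(q_\tau)$ of one of the two laws $\bP_\pm$, every factor $v$ contains at most $(q_\tau+\delta)\#v+b$ letters of each type $\tau$. It is \emph{$r$-good} if it is $r^{1/8}$-regular and has length at least $r$.
\end{definition}

Regularity is preserved by reversing a word or taking a factor. It involves neither the state nor the policy, and yet it controls all trajectories at once.

\begin{lemma}\label{lem-contr}
If $w$ is $b$-regular, then $\|\phi(x,w)\|\le(\|x\|-\delta\#w)^++10\delta^{-2}b$ for every $x$.
\end{lemma}

\begin{proof}
Let $W\triangleq\max_ix^i-\min_ix^i\ge\|x\|/\sqrt c$. Set $g_{(+,j,k)}\triangleq\min(x^j,x^k)-\bar x$. Set $g_{(-,j)}\triangleq\bar x-x^j$ in the monotone version and $g_{(-,j)}\triangleq\bar x-\acute x^j$ in the general version. Then $|g_\tau|\le W$ and $\sum_jg_{(-,j)}=0$. Following a simple path of the graph from a longest to a shortest queue yields, under either law,
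\[
\sum_\tau q_\tau g_\tau\le-\frac1{2c^2}\sum_{j,k}p(j,k)(x^j-x^k)^+\le-\frac{\kappa W}{2c^2}=-16c^2\delta W\,.
\]
Let $v$ be a $b$-regular word of length $n\triangleq\lceil b/\delta\rceil$, with $n_\tau$ letters of type $\tau$. Then $n_\tau-nq_\tau\le2\delta n$. These differences sum to zero, so that $\sum_\tau|n_\tau-nq_\tau|\le8c^2\delta n$. Hence
\[
\sum_\tau n_\tau g_\tau\le-8c^2\delta nW\le-2\delta n\|x\|\,.
\]

Apply $v$ to $x$. Coordinates and order statistics stay within $n$ of their initial values. By Rules~2 and~3, the increment $\Delta$ caused by a letter of type $\tau$ satisfies $\langle x-\bar x\one,\Delta\rangle\le g_\tau+2n$. This includes a wasted letter, for which $\Delta=0$ and $g_\tau\ge-n$. Therefore
\[
\|\phi(x,v)\|^2\le\|x\|^2-4\delta n\|x\|+5n^2\,.
\]
If $\|x\|\ge3n/\delta$, this gives $\|\phi(x,v)\|\le\|x\|-\delta n$. Otherwise $\|\phi(x,v)\|\le\|x\|+n\le4n/\delta$. Cutting $w$ into factors of length $n$ and a shorter remainder gives $\|\phi(x,w)\|\le(\|x\|-\delta\#w)^++5n/\delta$, and $n\le2b/\delta$.
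\end{proof}

\begin{lemma}\label{lem-chain}
For $1\le j\le k$ let $w_j$ be $r_j$-good, where $r_j\ge L$ and $r_{j+1}\ge r_j/2$. Apply $w_1\cdots w_k$ to a state of spread at most $\delta r_1$. Then the spread is at most $2\delta r_j$ during $w_j$, and at most $r_j^{1/6}$ at its end. A letter of $w_j$ can be wasted only in a state of total at most $2c\delta r_j$.
\end{lemma}

\begin{proof}
Suppose that the spread is at most $\delta r_j$ when $w_j$ begins. Lemma~\ref{lem-contr}, applied to $w_j$ and its prefixes, and~\eqref{eq-large} give the two bounds. Since $r_j^{1/6}\le\delta r_{j+1}$, the induction proceeds. Finally, a state $x$ with an empty queue satisfies $|x|\le c\|x\|$.
\end{proof}

Irregular words are rare. Under either law, let $K_\tau(0)=0$ and
\[
K_\tau(t)\triangleq\bigl(K_\tau(t-1)+1_{\{\theta_t\text{ has type }\tau\}}-q_\tau-\delta\bigr)^+\,,\qquad V_t\triangleq\sum_\tau e^{\delta K_\tau(t)}\,.
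\]
The constraint on factors holds for this law if and only if no $K_\tau(t)$ exceeds $b$, which can be tested in one pass. Hoeffding's lemma gives $\E\exp\bigl(\delta(1_{\{\theta_t\text{ has type }\tau\}}-q_\tau-\delta)\bigr)\le1$, and thus
\begin{equation}\label{eq-V}
V_0\le2c^2\,,\qquad \E(V_{t+1}\mid\theta_1,\dots,\theta_t)\le V_t+2c^2\,.
\end{equation}
The maximal inequality for the supermartingale $V_t+2c^2(n-t)$ yields
\begin{equation}\label{eq-irr}
\bP_\pm(\theta_1\cdots\theta_n\text{ is not $b$-regular})\le4c^2ne^{-\delta b}\,.
\end{equation}

\section{Effective simulation of the past}\label{sec-past}

\subsection{Pieces and blocks}

Draw i.i.d.\ letters until the sum of their signs reaches $r$ or $-r$. For $\sigma\in\{-,+\}$, the exit is at $\sigma r$ with $\bP_\sigma$-probability $1/(1+\rho^r)\ge1/2$. By~\eqref{eq-dual}, the law of the word given that it exits at $\sigma r$ is the same under $\bP_-$ and $\bP_+$. We denote it by $\bQ_{r,\sigma}$. Such a word, or its reversal, is a \emph{piece} of \emph{span} $r$ and \emph{direction} $\sigma$. It is \emph{good} if it is $r$-good.

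Under $\bP_\pm$ the exit time has mean $r\tanh(rt)/\tanh(t)\le r^2$, where $e^{-2t}=\rho$. Its mean from any starting point in $(-r,r)$ is hence at most $4r^2$, and its second moment is $O(r^4)$. The latter bound also holds under $\bQ_{r,\sigma}\le2\bP_\sigma$.

We shall use that, for $t\le r$, the first $t$ letters of a piece, reversed or not, have a law bounded by
\begin{equation}\label{eq-dens}
2r^2\,\bP_\sigma\,.
\end{equation}
Only the reversed case needs proof. Let $\nu\ge r$ be the exit time and $F$ a set of words of length $t$. The $\bP_\sigma$-probability that the last $t$ letters form a word in $F$ is at most $\sum_{n\ge0}\bP_\sigma(\nu>n)\,\bP_\sigma(F)\le r^2\bP_\sigma(F)$.

A \emph{descent} of depth $m$ is a word of i.i.d.\ $\bP_-$ letters stopped when its sum reaches $-m$. An \emph{ascent} of depth $m$ is the reversal of a word of i.i.d.\ $\bP_+$ letters stopped when its sum reaches $m$. If $m$ is a power of $2$, either is called a \emph{block}.

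We cut a block into pieces, before any reversal, using a \emph{counter} $G$. It equals $2m$ plus the current sum for a descent, and $2m$ minus the current sum for an ascent. The span of the next piece is the largest power of $2$ not exceeding $G/2$. Thus between pieces the counter takes the values $2m,3m,4m,6m,8m,\dots$, until it jumps from $2m$ to $m$ and the block ends. The following facts are immediate.
\begin{itemize}
\item All spans are at least $m$, and the first and the last equal $m$.
\item Consecutive spans differ by a factor of at most $2$.
\item During a piece of span $r$, the counter is at least $r$.
\end{itemize}
The list of spans and directions is the \emph{skeleton} of the block. Given it, the pieces are independent with laws $\bQ_{r,\sigma}$. A piece changes $G$ by $\pm G/2$ or $\pm G/3$, upwards with probability $\rho^r/(1+\rho^r)\le1/2$. Hence the next value $G'$ satisfies
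\begin{equation}\label{eq-sqrt}
\E\bigl(\sqrt{G'}\mid G\bigr)\le0.99\sqrt G\,,\quad\text{and thus}\quad\P(\text{the block has more than $n$ pieces})\le0.99^n\,.
\end{equation}
These bounds involve neither $m$ nor $\rho$.

\subsection{Decomposition at the minimum}

Let $(X_n,\theta_n)_{n\le0}$ be the stationary chain together with its letters. Let $S_0=0$ and let $S_n-S_{n-1}$ be the sign of $\theta_n$, so that $S_n\to\infty$ as $n\to-\infty$. Define the \emph{height} and its first passage times by
\[
H_n\triangleq S_n-\min_{k\le0}S_k\,,\qquad T_m\triangleq\min\{n\le0:H_n=m\}\,,\qquad M\triangleq H_0\,.
\]
The next lemma is a standard decomposition of the random walk.

\begin{lemma}\label{lem-dec}
The words between $T_{m+1}$ and $T_m$, for $m\ge0$, are independent descents of depth $1$, and are independent of the word $v_0$ between $T_0$ and $0$. Moreover $\P(M=m)=(1-\rho)\rho^m$. Given $M$, the word $v_0$ is an ascent of depth $M+1$ with its first letter removed.
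\end{lemma}

\begin{proof}
It suffices to consider the signs. Let $v_k,\dots,v_1$ be possible descents of depth $1$, and let $v_0$ have non-negative partial sums. These are the words between $T_k,\dots,T_0,0$ if and only if the past ends with $v_k\cdots v_0$ and the instant preceding this word is a strict record minimum of $S$. This has probability $\frac{1-\rho}{1+\rho}\prod_{j=0}^k\bP_-(v_j)$, which proves the first statement. If $s(v_0)=m$, then~\eqref{eq-dual} gives
\[
\frac{1-\rho}{1+\rho}\,\bP_-(v_0)=(1-\rho)\rho^m\cdot\frac1{1+\rho}\,\bP_+(v_0)\,.
\]
The last factor is the probability that an ascent of depth $m+1$ is an arrival followed by $v_0$.
\end{proof}

We cut the past before $T_0$ at the times $T_m$ with $m$ a power of $2$. This gives independent descending blocks of depths $\dots,4,2,1,1$.

We cut the ascent of depth $M+1$ into independent ascending blocks as follows. Let $J\ge0$ be the largest integer with $2^{J+1}\le M+3$, and let $R\triangleq M+3-2^{J+1}<2^{J+1}$. In chronological order, the first depths are $1,2,\dots,2^{J-1}$. They are followed, in non-increasing order, by $2^{J-1},\dots,1$ together with the terms of the binary expansion of $R$. These depths sum to $M+1$, and each exceeds the sum of the preceding ones by at most $1$. The removed letter is a piece of span $1$.

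Each depth $m\ge2$ is used at most four times in the whole past. The past is now a sequence of pieces, which ends with a piece of span $1$, in which consecutive spans differ by a factor of at most $2$, and in which
\begin{equation}\label{eq-height}
H_n\ge r-2\quad\text{throughout any piece of span }r\,.
\end{equation}
Indeed, in every block the height is at least the counter minus $2$.

\subsection{Flags}\label{sec-flags}

We need to know that a piece is good without generating it. The following lemma, a form of the change of measure used in~\cite{EG,BS}, makes this possible.

\begin{lemma}\label{lem-flag}
Consider a random sequence of finite length $\nu\ge1$, generated step by step with finitely many options of known probabilities at each step. Let some of its outcomes be called bad. Let $(h_t)$ be a known non-negative supermartingale, with $h_0\le\eps\le1/2$, which reaches $[1,\infty)$ on every bad outcome. Then one can first draw a flag, raised with probability $\eps$, and later generate the sequence given the flag, in such a way that the sequence has its correct law and is bad only if the flag is raised. The number of steps used has second moment $O(\E\nu^2)$.
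\end{lemma}

\begin{proof}
Replace $h$ by $1$ from the time it reaches $[1,\infty)$. It remains a supermartingale. If the flag is raised, then with probability $h_0/\eps$ make the following attempt. Generate the sequence with the probability of each step multiplied by $h_{t+1}/h_t$, and abandon the attempt with the probability left over.

By telescoping, the overall probability of producing a given initial segment of length $t$ is its original probability times $h_t\le1$. In particular, each bad outcome is produced with exactly its original probability. If this happens, output it. In all other cases, including that of a flag not raised, draw independent copies of the sequence until one is not bad, and output that one. The output has the correct law.

The number of steps of the attempt is stochastically at most $\nu$. The $k$-th copy is needed with probability at most $2^{1-k}$, independently of its own length. Minkowski's inequality concludes.
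\end{proof}

We apply the lemma first to a piece of span $r\ge L$, where bad means not good. The steps are the types, and the uniform variables $u$ are added afterwards. Let $Z_t$ be the current sum. Under $\bP_\sigma$, let $f(z)$ be the mean exit time from $z$ and $\psi(z)$ the probability of exiting at $\sigma r$. Both are given by the gambler's ruin formulae, and $\bQ_{r,\sigma}$ is the Doob transform of $\bP_\sigma$ by $\psi$. By~\eqref{eq-V}, $V_t+2c^2f(Z_t)$ is a $\bP_\sigma$-supermartingale up to the exit time. Hence
\[
h_t\triangleq e^{-\delta b}\,\bigl(V_t+2c^2f(Z_t)\bigr)/\psi(Z_t)
\]
is a $\bQ_{r,\sigma}$-supermartingale. It reaches $[1,\infty)$ if the piece is not $b$-regular, so that for all $r$ and $b$
\begin{equation}\label{eq-irrpiece}
\bQ_{r,\sigma}(\text{not $b$-regular})\le h_0\le8c^2r^2e^{-\delta b}\,.
\end{equation}
Take $b=r^{1/8}$ and use~\eqref{eq-large}. Each piece of span $r\ge L$ thus receives a flag of probability $\eps(r)$, and \emph{a piece which is not flagged is good}.

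We apply the lemma next to the skeleton of a block of depth $m\ge L$, generated together with the flags of its pieces. Here bad means that some piece is flagged. Let $h$ equal $100\,\eps(m)\sqrt{G/m}$ until a piece is flagged, and $1$ from then on. It is a supermartingale by~\eqref{eq-sqrt}. Each such block thus receives a flag of probability $150\,\eps(m)$, and \emph{all pieces of a block which is not flagged are good}.

All block flags can be drawn at once. Reserve four slots for each power of two $m\ge L$, whether or not they are used. Throw a Poisson process which gives intensity $1/m$ to each of these slots, for a total intensity of $8/L$. Flag an occupied slot with probability $150\,\eps(m)/(1-e^{-1/m})\le1$. This produces the finite list of flagged slots at expected cost $O(1)$.

To summarize, we draw $M$ and the block flags. Skeletons with their piece flags, and then the words of the pieces, are generated only on request. By Lemmas~\ref{lem-dec} and~\ref{lem-flag}, the sequence of letters which would result from all requests has the law of $(\theta_n)_{n\le0}$. We may therefore assume that it drives the stationary chain.

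\section{Coupling from the past with jumps}\label{sec-algo}

\subsection{Domination}

For a power of two $m$, let
\[
E_m\triangleq\Bigl\{x\in\N_0^c:\max_ix^i\le\frac m{4c}\,,\ \|x\|\le\frac{\delta m}2\Bigr\}\,.
\]
These sets increase with $m$. The least element of $E_m$ is $0$, and its largest is $\lfloor m/(4c)\rfloor\one$.

\begin{lemma}\label{lem-dom}
Let $m\ge L$ be a power of $2$.
\begin{enumerate}
\item A descending block of depth $m$ whose pieces are all good maps $E_{2m}$ into $E_{m/2}$.
\item If $D\ge m$ is a power of $2$, then a descent of depth $D-m$ maps $E_D$ into $E_m$ with probability at least $1-300\,\eps(m)\ge3/4$.
\item Almost surely, if no block of depth at least $m$ is flagged then $X_{T_m}\in E_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x\in E_{2m}$. Lemma~\ref{lem-chain} applies, since the first span is $m$. As $|x|\le m/2$ and the block has sum $-m$, some letter is wasted. Let the last wasted letter lie in a piece of span $r\ge m$. Just after it, the total is at most $2c\delta r$ and the counter is at least $r$. The final state $y$ therefore satisfies
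\[
|y|\le2c\delta r-(r-m)\le2c\delta m\,,\qquad\|y\|\le m^{1/6}\le\delta m/8\,.
\]
Hence $\max_iy^i\le3\delta m\le m/(8c)$, which proves~1.

For~2, cut the descent into blocks of depths $D/2,\dots,m$. A block of depth $m'$ contains a piece which is not good with probability at most $150\,\eps(m')$, and we sum these bounds.

For~3, $\E|X_0|<\infty$ gives $|X_n|=o(|n|)$, and the law of large numbers gives $|T_D|=O(D)$, both a.s. Thus $X_{T_D}\in E_D$ for all large powers of two $D$. Apply~1 to each block between $T_D$ and $T_m$.
\end{proof}

\subsection{Recovering a state from its total}

Let $\ell\ge L$, let $N\ge\ell-2$ be an integer, and let $w$ be a piece of span $2\ell$. Let
\[
B\triangleq\{z\in\N_0^c:|z|=N\,,\ \|z\|\le\ell^{1/4}\}\,,\qquad k_0\triangleq\lceil N/c-\ell^{1/4}\rceil\ge2\ell^{7/8}\,.
\]
Every $z$ in $B$ satisfies $z\ge k_0\one$. The procedure $\mathrm{Recover}(N,w)$ either fails, or returns a state equal to $\phi(z,w)$ for all $z$ in $B$. In the general version, it applies $w$ to every element of $B$ and fails unless the results agree.

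In the monotone version, it raises a lower bound one task at a time. Start from $y=k_0\one$ and perform $g\triangleq N-ck_0\le c\ell^{1/4}$ \emph{rounds}. In a round, apply the next letters of $w$ to the $c$ states $y+e_1,\dots,y+e_c$ until they coincide, and let the new $y$ be their common value. Fail if the rounds need more than $\ell^{7/8}$ letters in all. Otherwise apply the remaining letters to $y$ and return the result.

To see that this is correct, follow the trajectory of any $z$ in $B$. No letter is wasted during the rounds, since $k_0\ge2\ell^{7/8}$. If $z\ge y$ and $|z|>|y|$ when a round begins, then $z\ge y+e_i$ for some $i$. By monotonicity $z\ge y$ holds again when the round ends, and $|z|-|y|$ has decreased by one. After $g$ rounds, $z=y$.

\subsection{The algorithm}

The algorithm backs off through stages $\ell=L,2L,4L,\dots$ At stage $\ell$, a piece is \emph{long} if its span is at least $2\ell$, and \emph{short} otherwise. A \emph{run} is a maximal string of consecutive long pieces after time $T_\ell$. The first piece after $T_\ell$ has span $\ell/2$, so every run begins and ends with a piece of span exactly $2\ell$.

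The blocks after $T_\ell$ of depth greater than $2\ell$, if there are any, are consecutive ascending blocks lying inside a single run. Only the sum of their depths is needed, and it is $M+1$ minus the sum of the other ascending depths.

\begin{algorithm}[CFTP with jumps]\label{algo}
Draw $M$ and the block flags. For $\ell=L,2L,4L,\dots$ perform the following steps, passing to the next stage at the first failure. Everything which has been generated is kept for later stages.
\begin{enumerate}
\item Fail if a slot of depth at least $\ell$ is flagged. Generate the skeletons and piece flags of the blocks after $T_\ell$ of depth at most $2\ell$. Fail if one of their long pieces is flagged.
\item Generate the words of their pieces of span at most $2\ell$.
\item Take as initial states all elements of $E_\ell$ in the general version, and its least and largest elements in the monotone version. Carry each initial state $x$ from time $T_\ell$ to time $0$ as follows.
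\begin{enumerate}
\item At a short piece $w$, replace $x$ by $\phi(x,w)$.
\item At a run $vw$ with last piece $w$, fail if $\|x\|>\ell^{1/4}$. Otherwise replace $x$ by $\mathrm{Recover}(|x|+s(v),w)$, and fail if this procedure fails.
\end{enumerate}
\item If the final states all agree, output their common value. Otherwise fail.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm-exact}
Almost surely, if Algorithm~\ref{algo} terminates then it outputs $X_0$.
\end{theorem}

\begin{proof}
Let it terminate at stage $\ell$. By Step~1 all long pieces are good, and $X_{T_\ell}\in E_\ell$ by Lemma~\ref{lem-dom}. It suffices to prove that Step~3 computes the true final state of each trajectory. The conclusion is then immediate in the general version, and follows by sandwiching in the monotone version.

Consider a run entered with spread at most $\ell^{1/4}\le2\delta\ell$, so that Lemma~\ref{lem-chain} applies to it. The increment of the total at each letter is at least the sign of that letter, so the total at time $n$ is at least $H_n-\ell$. During a piece of span $r\ge2\ell$, by~\eqref{eq-height} this is at least $r-2-\ell>2c\delta r$. Hence no letter of the run is wasted.

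When the last piece begins, the total is therefore $|x|+s(v)\ge\ell-2$. The spread is at most $\max(\ell^{1/4},(4\ell)^{1/6})=\ell^{1/4}$. The state thus belongs to $B$, and $\mathrm{Recover}$ returns its image.
\end{proof}

\section{Duration of the algorithm}\label{sec-cost}

\subsection{Merging in monotone networks}

In this subsection the network is monotone. If $x\le y$, then a letter which is wasted in $y$ is also wasted in $x$. Hence $\phi(x+e_i,w)-\phi(x,w)$ is either $0$ or a basis vector, which gives the position of one extra task. We say that $w$ \emph{merges} two states if it maps them to the same state.

Deleting a service at the current position of the extra task creates a real task which then follows the same path. We can do this many times without much changing the law of the word. If merging were unlikely, the tasks so created would drive the network to an atypical state.

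\begin{lemma}\label{lem-del}
Fix a state $x$, an index $i$, a law $\bP\in\{\bP_-,\bP_+\}$ and an integer $m\ge L$, and let $n=m^4$. There is a random construction of words $w_0,\dots,w_m$, which aborts with probability at most $1/4$, with the following properties.
\begin{enumerate}
\item The word $w_k$ has length $n-k$, and $\P(w_k\text{ is constructed and belongs to }F)\le4\,\bP(F)$ for all measurable $F$.
\item The word $w_{k+1}$ is $w_k$ with one service letter deleted. If $\phi(x+e_i,w_k)\ne\phi(x,w_k)$, then
\[
\phi(x,w_{k+1})=\phi(x+e_i,w_k)\,.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For a word $w$, let $j_t$ be the position of the extra task just before its $t$-th letter, with $j_t=1$ if the extra task has disappeared. Call $t$ \emph{active} if the $t$-th letter has type $(-,j_t)$. All service types have the same probability $q\ge1/(2c^2)$, and $j_t$ depends only on earlier letters. So under $\bP$ the number of active positions in a word of length $n'$ is binomial with parameters $n'$ and $q$. Moreover, given that $t$ is active, deleting the $t$-th letter leaves $n'-1$ i.i.d.\ letters. Thus the expected number of active $t$ whose deletion gives a word in $F$ is $qn'\,\bP(F)$.

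Draw $w_0$ from $\bP$. Given $w_k$, of length $n'=n-k$, abort if it has fewer than $(1-1/m)qn'$ active positions. Otherwise delete a uniformly chosen active letter. By the preceding identity, each deletion multiplies the bound on the density by at most $(1-1/m)^{-1}$. Since $(1-1/m)^{-m}\le4$, this proves~1. Chebyshev's inequality bounds the probability of aborting by $4m\cdot m^2/(q(n-m))\le16c^2/m\le1/4$.

Under the assumption in~2, the two trajectories are at some $z$ and $z+e_{j_t}$ before the deleted letter. This letter takes the second to $z$, and deleting it leaves the first at $z$.
\end{proof}

\begin{lemma}\label{lem-merge}
Let $m\ge L$ be an integer, and let $x$ satisfy $x\ge m^4\one$ and $\|x\|\le m^3$. Under $\bP_-$ or $\bP_+$, a word of $m^4$ letters merges $x+e_i$ and $x+e_j$ with probability at least $1/(8m)$, for all $i$ and $j$.
\end{lemma}

\begin{proof}
Take the words of Lemma~\ref{lem-del} for $x$ and $i$. By~\eqref{eq-irr}, with probability at least $1/2$ the construction is completed and both $w_0$ and $w_m$ are $\sqrt m$-regular. We claim that on this event some $w_k$ with $k<m$ merges the two states.

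Suppose not. No letter is wasted, so that with $y_k\triangleq\phi(x,w_k)$ we can write
\[
\phi(x+e_i,w_k)=y_k+e_{\alpha_k}\,,\qquad\phi(x+e_j,w_k)=y_k+e_{\beta_k}\,,
\]
where $\alpha_k\ne\beta_k$ for $k<m$. Lemma~\ref{lem-del} gives $y_{k+1}=y_k+e_{\alpha_k}$. By monotonicity, deleting a service cannot decrease the final state. Applied to the trajectory from $x+e_j$, this gives
\[
y_k+e_{\alpha_k}+e_{\beta_{k+1}}\ge y_k+e_{\beta_k}\,,
\]
which forces $\beta_{k+1}=\beta_k$. Hence none of the $m$ added tasks ends in queue $\beta_0$. The states $y_0$ and $y_m$ agree in this coordinate while their means differ by $m/c$, so that $\|y_0\|+\|y_m\|\ge m/c$. But $\|x\|\le\delta(m^4-m)$, and Lemma~\ref{lem-contr} bounds this sum by $20\delta^{-2}\sqrt m<m/c$. This proves the claim.

Let $\eta$ be the probability in the statement. Shorter i.i.d.\ words merge the two states with probability at most $\eta$. The claim and Lemma~\ref{lem-del} give $1/2\le4m\eta$.
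\end{proof}

\begin{lemma}\label{lem-kill}
If $x\in E_L$, then a descent of depth $2L^5$ merges $x$ and $x+e_i$ with probability at least $1/(8L)$, for all $i$.
\end{lemma}

\begin{proof}
Take the words of Lemma~\ref{lem-del} for $m=L$ and $\bP_-$, and an independent descent $v$ of depth $L^5-L$. By Lemma~\ref{lem-dom}, with probability at least $1/2$ the construction is completed and $v$ maps $E_{L^5}$ into $E_L$. The state $\phi(x,w_L)$ has total at most $L+L^4$, so it lies in $E_{L^5}$. On this event, therefore, $|\phi(x,w_Lv)|\le L/4$.

If $w_kv$ does not merge $x$ and $x+e_i$, then Lemma~\ref{lem-del} gives $|\phi(x,w_{k+1}v)|=|\phi(x,w_kv)|+1$. On the above event this cannot hold for all $k<L$, so some $w_kv$ merges the two states.

A word of at most $L^4$ i.i.d.\ letters followed by $v$ can be realized as a prefix of a descent of depth $2L^5$. If $\eta$ is the probability in the statement, we obtain $1/2\le4L\eta$.
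\end{proof}

\subsection{Failure probabilities}

Call a probability \emph{negligible} if it is at most $\exp(-\ell^{1/C})$ whenever $\ell\ge\ell_0$. Here $C$ is an absolute constant, and
\[
\ell_0=\delta^{-C}\ \text{ in the monotone version,}\qquad\ell_0=\exp(\delta^{-C})\ \text{ in the general version.}
\]
Up to increasing $C$, a negligible bound remains so after multiplication by $\ell^{c+1}$. The inequalities in this subsection are understood for $\ell\ge\ell_0$ with $C$ large enough.

\begin{lemma}\label{lem-rec}
Fix $N\ge\ell-2$, and let $w$ have law $\bQ_{2\ell,\sigma}$ or be the reversal of such a word. The probability that $w$ is good and $\mathrm{Recover}(N,w)$ fails is negligible, uniformly in $N$.
\end{lemma}

\begin{proof}
If $w$ is good, then by Lemma~\ref{lem-contr} all trajectories from $B$ keep a spread of at most $2\ell^{1/4}$. We shall include the event of interest in an event concerning only the first $\lfloor\ell^{7/8}\rfloor$ letters. By~\eqref{eq-dens}, we may treat these as i.i.d.\ with law $\bP_\sigma$. During them all queues considered keep at least $\ell^{7/8}$ tasks.

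\emph{Monotone version.} Let $m=\lfloor\ell^{1/10}\rfloor$, and cut these letters into windows of length $m^4$. During a round, the $c$ tracked states are of the form $x+e_i$, where $x$ is the current image of the state $y$ with which the round began. Call a window successful if, when it begins, the rounds are over or $\|x\|>m^3$, or else if two distinct tracked states merge during it.

By Lemma~\ref{lem-merge}, each window is successful with conditional probability at least $1/(8m)$. There are at least $\ell^{7/8}/(2m^4)$ windows. By the Chernoff bound, at least $\ell^{3/8}/32$ of them are successful, except with negligible probability.

If $w$ is good, then $x$ lies below a trajectory from $B$ and differs from it by at most $g$ tasks. Thus $\|x\|\le(c+2)\ell^{1/4}\le m^3$ throughout. If in addition the procedure fails, then every successful window contains a merger. There are at most $cg\le c^2\ell^{1/4}<\ell^{3/8}/32$ mergers in all, which concludes.

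\emph{General version.} Let $m$ be the power of $2$ in $(\sqrt\ell/2,\sqrt\ell]$, and use windows of length $2m$. Cut each window into factors of lengths $r=m,m/2,\dots,L$, followed by $L$ further letters. Call it successful if each such factor is $r$-good and the last $L$ letters have type $(-,c)$. By~\eqref{eq-irr}, the windows are independently successful with probability at least $\frac12(2c^2)^{-L}$. So one of them is, except with negligible probability.

Let $w$ be good. In a successful window, Lemma~\ref{lem-chain} brings all trajectories from $B$ to a spread of at most $L^{1/6}$ before the last $L$ letters. They then have a common total $N'$ and are all at least $k'\one$, where $k'\triangleq\lceil N'/c-L^{1/6}\rceil$. Each of the next letters removes a task from a longest queue. After $N'-ck'\le L$ of them, all trajectories are at $k'\one$, and the procedure succeeds.
\end{proof}

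\begin{lemma}\label{lem-coal}
The probability that a descent of depth $\ell$ does not merge all the initial states of stage $\ell$ is negligible.
\end{lemma}

\begin{proof}
Let $m$ be the power of $2$ in $(\sqrt\ell/2,\sqrt\ell]$. The descent begins with independent descents of depths $\ell/2$ and $\ell/4-m$, followed by $\ell/(8m)$ independent descents of depth $2m$, which we call trials. By Lemma~\ref{lem-dom}, except with negligible probability the first maps $E_\ell$ into $E_{\ell/4}$, the second maps $E_{\ell/4}$ into $E_m$, and every trial maps $E_m$ into itself. Moreover, each trial begins with a descent of depth $m-L$, which maps $E_m$ into $E_L$ with probability at least $3/4$.

In the general version, $L$ letters of type $(-,c)$ map $E_L$ to $0$. So the trials independently merge all of $E_m$ with probability at least $\frac34(2c^2)^{-L}$, and one of them does except with negligible probability.

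In the monotone version, join the two initial states by adding tasks to the queues in cyclic order. This gives at most $\ell$ pairs $(x,x+e_i)$ in $E_\ell$. Follow one pair. If its lower state is in $E_m$ when a trial begins, then by Lemma~\ref{lem-kill} and $m\ge2L^5$ the trial merges it with conditional probability at least $1/(16L)$. The probability that the lower state is in $E_m$ at the start of every trial and that the pair never merges is thus at most $\exp(-\ell/(128mL))$. A union bound concludes.
\end{proof}

\begin{lemma}\label{lem-fail}
The probability that stage $\ell$ would fail, if it were performed, is negligible.
\end{lemma}

\begin{proof}
There are at most $5\log_2(4\ell)$ blocks of depth at most $2\ell$. By~\eqref{eq-sqrt}, except with negligible probability each has at most $\ell^{1/15}$ pieces. We work on this event, which depends only on the skeletons, and examine the four causes of failure.

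Step~1 fails with negligible probability, by the values of the flag probabilities. If it does not fail, all long pieces are good.

Consider the test on the spread in Step~3. By~\eqref{eq-irrpiece}, except with negligible probability all short pieces are $\ell^{1/8}$-regular. The first piece has length at least $\ell/2$, so by Lemma~\ref{lem-contr} it brings every state of $E_\ell$ to a spread of at most $\ell^{1/6}$. Each later short piece adds at most $\ell^{1/6}$. By Lemma~\ref{lem-chain}, a run entered with spread at most $\ell^{1/4}$ ends with spread at most $(2\ell)^{1/6}$. By induction, every run is entered with spread at most
\[
\bigl(2+5\ell^{1/15}\log_2(4\ell)\bigr)\,\ell^{1/6}\le\ell^{1/4}\,.
\]

Consider next a call to $\mathrm{Recover}$. Fix an initial state and a piece of span $2\ell$, and condition on $M$, on the skeletons, and on the words of the earlier pieces. This fixes the total $N\ge\ell-2$ of the true trajectory when the piece begins. The piece still has law $\bQ_{2\ell,\sigma}$, up to reversal. By the proof of Theorem~\ref{thm-exact}, a call for this trajectory and this piece can only use this $N$, and is made only if the piece is good. Lemma~\ref{lem-rec} and a union bound over at most $\ell^c$ initial states and $\ell$ pieces show that such a failure is negligible.

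Finally, Step~4 compares true final states, and the word between $T_\ell$ and $T_0$ is a descent of depth $\ell$. Lemma~\ref{lem-coal} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-main}}

Stage $\ell$ concerns $O(\log\ell)$ blocks. Their depths are computed from $M$ in $O(\log\ell)$ operations. By Lemma~\ref{lem-flag} and~\eqref{eq-sqrt}, the number of steps needed to generate a skeleton has bounded second moment. Given the skeletons, the number of steps needed to generate a piece of span at most $2\ell$ has second moment $O(\ell^4)$. Each step costs a fixed power of $c$.

Each letter is applied to at most $\Gamma_\ell$ states, where $\Gamma_\ell=2c$ in the monotone version and $\Gamma_\ell=\ell^{2c}$ in the general version. In the latter, $E_\ell$ and $B$ are listed by scanning boxes of at most $\ell^c$ points. The cost of performing stage $\ell$ thus has $L^2$ norm at most $c^{C'}\ell^3\Gamma_\ell$, for an absolute constant $C'$.

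Stage $\ell>L$ is performed only if stage $\ell/2$ fails. By the Cauchy--Schwarz inequality and Lemma~\ref{lem-fail}, the expected cost is at most
\[
O(1)+\sum_{\ell<2\ell_0}c^{C'}\ell^3\Gamma_\ell+\sum_{\ell\ge2\ell_0}c^{C'}\ell^3\Gamma_\ell\exp\bigl(-\tfrac12(\ell/2)^{1/C}\bigr)\,,
\]
where $\ell$ runs over the powers of $2$ and we take $\ell_0\ge L$. Nothing here depends on $\lambda$. This is $\delta^{-O(1)}$ in the monotone version and $\exp(\delta^{-O(1)})$ in the general version, and $\delta^{-1}\le(c/\kappa)^9$.

In particular the algorithm terminates a.s. By Theorem~\ref{thm-exact} its output is $X_0$, which has law $\pi$. \qed

\section{Assessment of the assumptions}\label{sec-lower}

A \emph{black-box sampler} for a class of networks is an algorithm which is given $c$, $\lambda$ and $p$, learns about the policy only by calling $\phi$, and outputs a perfect draw from $\pi$ for every network in the class. Algorithm~\ref{algo} is of this kind. For such samplers, pooling cannot be dropped from the first bound of Theorem~\ref{thm-main}, nor monotonicity from the second.

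\begin{theorem}\label{thm-lower}
\begin{enumerate}
\item A black-box sampler for the whole class of~\cite{Graham} makes on average at least $\rho^2/(1-\rho^2)$ calls when it is run on uniform routing.
\item There is $\beta>0$ such that, for all large $c$ and $\lambda=c/2$, a black-box sampler for $1$-pooled networks makes on average at least $e^{\beta c}$ calls on one of them.
\end{enumerate}
\end{theorem}

\begin{proof}
1. For $d\ge1$, modify uniform routing only at the states with $x^1-x^2=d$. There, an arrival at queue~$1$ is sent to queue~$2$, and a service completion at queue~$2$ removes a task from queue~$1$. This network belongs to the class, and its invariant law is carried by $\{x^1-x^2\le d\}$.

A run on uniform routing which makes no call at a state with $x^1-x^2=d$ is also a run on the modified network. Hence, a.s., if the output has $x^1-x^2>d$ then such a call was made. Under uniform routing the queue lengths are independent and geometric, and this event has probability $\rho^{d+1}/(1+\rho)$. Sum over $d\ge1$.

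2. The reference network uses JSQ with uniform tie-breaking. At a service completion it removes a task from the served queue if that queue is a longest one, and from a longest queue otherwise. It is $1$-pooled, with a cyclic permutation matrix for $p$. Let $I=[c/4,3c/4]$. For a set $A$ of $s<c/4$ queues, let
\[
F_A\triangleq\{x\in\{0,1\}^c:|x|\in I\,,\ x^i=0\text{ for all }i\in A\}\,.
\]
Modify the network only on $F_A$, by breaking ties among the empty queues outside $A$. Consider this network in equilibrium and in continuous time, with invariant law $\pi_A$.

Queue lengths differ by at most one, so the total is an $M/M/c$ queue of load $1/2$. Its explicit invariant law shows that, for some $\alpha>0$ and all large $c$, it stays in $I$ during $[0,1]$ with probability at least $1-e^{-\alpha c}$. While the total is in $I$, the process cannot leave $F_A$, and each queue of $A$ receives tasks at rate at most $2$. Realize these arrivals by thinning independent Poisson clocks of rate $2$.

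With probability $(e^{-2}(1-e^{-1}))^s\ge e^{-3s}$, independently of $X(0)$, none of these clocks rings during $[0,1]$ and every queue of $A$ has a potential service. If the total stays in $I$, then $X(1)\in F_A$. By stationarity,
\[
e^{-3s}\bigl(1-\pi_A(F_A)\bigr)-e^{-\alpha c}\le\P\bigl(X(0)\notin F_A,\,X(1)\in F_A\bigr)=\P\bigl(X(0)\in F_A,\,X(1)\notin F_A\bigr)\le e^{-\alpha c}\,.
\]
Take $s=\lfloor\min(\alpha,1)\,c/6\rfloor$. Then $\pi_A(F_A)\ge1/2$ for all large $c$.

Run the sampler on the reference network, and let $Q$ be its number of calls. The run coincides with a run on the modified network until a call is made in $F_A$. So for every $A$, with probability at least $1/2$ either a called state or the output lies in $F_A$. A given state lies in $F_A$ for at most a fraction $(3/4)^s$ of the sets $A$. Averaging over $A$ gives $(\E Q+1)(3/4)^s\ge1/2$.
\end{proof}

\section{Conclusion}

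For pooled Markovian networks of identical servers, the slow relaxation of heavy traffic is no obstacle to perfect simulation. It is carried by a single random walk, which can be simulated at all scales at once. The policy has to be run only near the minimum of this walk, at the ends of its long excursions, and just before time $0$. No symmetry is needed, and for monotone networks the work is polynomial in $c/\kappa$. This bears on the questions on running times and on asymmetric networks raised in the conclusion of~\cite{Graham}. The following problems remain open.
\begin{enumerate}
\item Find the best exponent of $c$ in a bound uniform in the load, and a version of the algorithm with practical constants. A near-linear cost for the power of $d$ choices on the complete graph would be of particular interest.
\item Treat known policies which are not pooled, such as idle-queue-first with uniform fallback. Several coordinates then evolve slowly.
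\item Allow general service distributions. The total is then no longer a simple random walk away from the boundary.
\end{enumerate}

\end{document}
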